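# How Accurate Can Least Squares Be? Binary Compressive Sampling with Generators Adapted to the Sensing Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares decoder for an $n$-dimensional signal that lies near the range of an $L$-Lipschitz generator with $k$ latent variables and is observed through $m$ noisy, randomly flipped signs. Its known error is $O(\sqrt{K/m})$, where $K\approx k\log(Lmn)$. We ask whether a different generator for the same signals can lower this error. A generator chosen independently of the sensing matrix cannot, even without noise. If the generator may depend on the matrix, then for $m\le n/2$, $L\gtrsim n$, noise level $\sigma\le 1$ and a fixed flip rate, the best worst-case error is, up to constant factors,
$$\frac Km+\sqrt{\frac{\sigma K}{m}}+\Big(\frac Km\Big)^{1/4}\Big(\frac Kn\Big)^{1/2}.$$
The first two terms are the minimax rate over all decoders. The third is the price of least squares, and no constraint set or penalty avoids it. For small noise we determine the best error for every $m$. It has three phases, and appending at most one explicit ReLU layer to the given generator attains it.

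## 1 Introduction

In 1-bit compressed sensing, only the signs of linear measurements are stored [4]. A simple way to decode is to ignore the quantizer and fit the signs by least squares over a model of the signals. Jiao, Li, Liu, Lu and Yang [14] analyzed this decoder when the model is the range of a generator. They also constructed a generator for a given signal set, and treated its approximation error as a cost to be kept small.

Once the generator is something we construct, it is part of the decoder, and reproducing the signals exactly need not be the best choice. This paper answers the resulting question: *what is the smallest error of least squares over all generators?* It turns out that a small, deliberate approximation error improves the rate of convergence, by an amount that depends on the ambient dimension.

### 1.1 Related work

Least squares under nonlinear observations was analyzed in [22, 12], and with the generative priors of [3] in [18, 14, 7]. These error bounds decay no faster than $m^{-1/2}$. Other decoders are faster when there is no noise before quantization. Consistent reconstruction attains $1/m$ up to logarithms [13, 17], as do binary iterative hard thresholding and projected gradient descent [21, 8]. The rate $1/m$ under random label flips is classical [20], and the interpolating term $\sqrt{\sigma/m}$ appears in low-noise logistic regression [11, 15]. Recent work treats posterior sampling [19] and lower bounds for approximately sparse signals [6]. We claim no novelty for the minimax rate itself.

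Gribonval and Nikolova [10] characterize the estimators that can be written as penalized least squares. Celentano and Montanari [5] identify a barrier for convex penalties in linear regression. Our lower bound concerns binary data and allows nonconvex penalties that depend on the matrix. We know of no earlier bound for this class, and of no least squares guarantee with sign flips that is faster than $m^{-1/2}$.

Two ideas in our constructions have precedents. Pairwise tests on a net go back to Le Cam and Birgé [2]. A short vector in a high-dimensional space can control the measurements of small margin; Dirksen, Mendelson and Stollenwerk [9] used this as an obstruction to hyperplane tessellations.

### 1.2 Notation and Setup

We use the model of [14] with identity covariance, to which a known covariance reduces by whitening:
$$y=\eta\odot\operatorname{sign}(Ax^*+\sigma g),\qquad x^*\in\mathcal S^{n-1},\quad 0\le\sigma\le1. \tag{1.1}$$
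The matrix $A\in\mathbb R^{m\times n}$, with rows $a_i$, and the vector $g$ have i.i.d. $\mathcal N(0,1)$ entries. The signs $\eta_i$ are i.i.d. with $\mathbb P(\eta_i=1)=q\in(1/2,1]$, and $A,g,\eta$ are independent. Thus $\mathbb E[y_ia_i]=\mu x^*$, where $\mu=(2q-1)\sqrt{2/(\pi(1+\sigma^2))}$.

Let $G:\mathcal B_2^k(r)\to\mathcal S^{n-1}$ be $L$-Lipschitz, with range $X$ and $Lr\ge1$. Put
$$K=k\log(Lrmn),\qquad \delta=\sqrt{K/m},$$
$$\mathcal E=\frac Km+\sqrt{\frac{\sigma K}m}+\min\Big\{\Big(\frac Km\Big)^{1/4}\Big(\frac Kn\Big)^{1/2},\ \sqrt{\frac Km}\Big\}.$$
The signal $x^*$ is fixed and lies within $\tau\le\delta$ of $X$.

Constants $c,C,c_i,C_i$ are positive and depend only on $q$. Throughout, $n\ge3$ and $K\le c_0\min\{m,n\}$ with $c_0$ sufficiently small. This makes $\delta$ small and $K,m,n$ large. "With high probability" means with probability at least $1-Ce^{-K}$. The function $\operatorname{clip}(t)=\max\{-1,\min\{t,1\}\}$ acts coordinatewise.

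Fix a net $\mathcal U\subset X$ of mesh $(mn)^{-6}$ with $|\mathcal U|\le e^{7K}$, and let $\bar x\in\mathcal U$ be nearest to $x^*$. We use standard concentration bounds for sums and Gaussian matrices [24], with union bounds over $e^{CK}$ events. In particular, if $Z_i$ are i.i.d. with $|Z_i|\le2$ and $\mathbb EZ_i^2\le s$, Bernstein's inequality gives
$$\Big|\frac1m\sum_iZ_i-\mathbb EZ_1\Big|\le C(\delta\sqrt s+\delta^2). \tag{1.2}$$

We also need two facts about a standard Gaussian vector $a$. If $\|s\|=\|s'\|\ge1$, then
$$\mathbb P(\operatorname{sign}\langle a,s\rangle\ne\operatorname{sign}\langle a,s'\rangle)=\angle(s,s')/\pi\le\|s-s'\|/2. \tag{1.3}$$
For unit vectors $x,x'$ at distance $\rho\le1$, we can write $\langle a,x\rangle=\alpha h_1+\beta h_2$ and $\langle a,x'\rangle=\alpha h_1-\beta h_2$. Here $\beta=\rho/2$, $\alpha=\sqrt{1-\beta^2}$, and $h_1,h_2$ are independent $\mathcal N(0,1)$. Since $\alpha h_1$ has a bounded density, every $\phi$ of total variation at most $4$ satisfies
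$$\mathbb E\big[\,|\phi(\langle a,x\rangle)-\phi(\langle a,x'\rangle)|\ \big|\ h_2\big]\le C\rho|h_2|. \tag{1.4}$$

### 1.3 Contributions

1. For $m\le n/2$ and every $\sigma\le1$, we construct a generator, depending on $A$ but not on $y$, for which least squares has error $O(\mathcal E+\tau)$ (Theorem 2.1).
2. For small noise, one explicit ReLU layer achieves the same bound, up to $m=n^2/K$ (Theorem 2.2).
3. In the presence of sign flips, no generator or penalty improves on $\mathcal E$ (Theorem 3.1). Without dependence on $A$, none improves on $\sqrt{K/m}$ (Theorem 3.2).

In particular, for $q<1$, $\sigma\le K/m$ and $Lr\ge\max\{m,n\}$, the best worst-case error of least squares has the following order.

| Number of measurements | Best error |
|---|---|
| $m\le K^{1/3}n^{2/3}$ | $K/m$ |
| $K^{1/3}n^{2/3}\le m\le n^2/K$ | $K^{3/4}m^{-1/4}n^{-1/2}$ |
| $m\ge n^2/K$ | $\sqrt{K/m}$ |

Section 2 proves the upper bounds, Section 3 proves the lower bounds, and Section 4 lists what remains open.

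## 2 Analysis of the Least Squares Decoder

Write $\ell(x)=\frac1m\|y-Ax\|^2$. For a generator $\widetilde G$ on $\mathcal B_2^k(r)$, the decoder of [14] is
$$\hat z\in\arg\min_{z\in\mathcal B_2^k(r)}\ell(\widetilde G(z)),\qquad \hat x=\widetilde G(\hat z). \tag{2.1}$$
The bounds below hold for every minimizer.

**Theorem 2.1.** *Let $m\le n/2$. There is a Lipschitz generator $\widetilde G:\mathcal B_2^k(r)\to\mathbb R^n$, depending only on $G,A,q,\sigma,\tau$, such that with high probability*
$$\|\hat x-x^*\|\le C(\mathcal E+\tau).$$

We will attach short segments to $X$. Each segment guesses the measured signs near one point of $X$, and lowers the loss when its guess is right. Two lemmas prepare the proof.

**Lemma 2.1.** *With high probability, for all $x,x'\in\mathcal U\cup\{x^*\}$,*
$$\big|\ell(x)-\ell(x')-\mu(\|x-x^*\|^2-\|x'-x^*\|^2)\big|\le C\delta\|x-x'\|.$$

*Proof.* The difference $\ell(x)-\ell(x')$ is the average of the variables $\langle a_i,x-x'\rangle(\langle a_i,x+x'\rangle-2y_i)$. They have subexponential norm at most $C\|x-x'\|$. Their mean is $-2\mu\langle x^*,x-x'\rangle$, which equals the subtracted term. Apply Bernstein's inequality. ∎

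For distinct unit vectors $x,x'$ at distance $\rho$, define the test
$$f_{x,x'}(a)=\operatorname{sign}\langle a,x-x'\rangle\cdot\mathbf 1\big\{\max(|\langle a,x\rangle|,|\langle a,x'\rangle|)\le\rho+\sigma/4\big\}.$$
Almost surely $f_{x',x}(a)=-f_{x,x'}(a)$.

**Lemma 2.2.** *If $\rho\le1/4$, then $\mathbb E[y_1f_{x,x'}(a_1)]\ge c\rho-\|x-x^*\|$.*

*Proof.* By (1.3), replacing the signal $x^*$ by $x$ changes the expectation by at most $\|x-x^*\|$. So assume $x^*=x$, and use the coordinates $h_1,h_2$ of (1.4). Averaging over the sign of $h_2$ shows that the expectation equals
$$(2q-1)\,\mathbb P\big(|\alpha h_1+\sigma g_1|<\beta|h_2|,\ \ \alpha|h_1|+\beta|h_2|\le\rho+\sigma/4\big).$$
Both inequalities hold when $1/2\le|h_2|\le1$, $|g_1|\le1/16$ and $|\alpha h_1+\sigma g_1|<\rho/4$. This event has probability at least $c\rho$. ∎

*Proof of Theorem 2.1.*

**Step 1: the random estimates.** For $x\in\mathcal U$ write $\rho=\|x-\bar x\|$. Since $\|\bar x-x^*\|\le2\delta$, Lemma 2.1 gives $C_1\ge1$ such that
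$$\ell(x)-\ell(\bar x)\ge\mu\rho^2-C_1\delta\rho\qquad(x\in\mathcal U). \tag{2.2}$$
With high probability $\|A\|\le C\sqrt n$, so $\ell$ is $Cn$-Lipschitz on the unit ball. Hence
$$\ell(x)\ge\ell(\bar x)-C_2\delta^2\qquad(x\in X). \tag{2.3}$$

Put $R=2C_1\delta/\mu\le1/4$ and $w=R+\sigma/4$, so that $\delta\le w\le1/2$. We have $\mathbb Ef_{\bar x,x}(a_1)^2\le\rho+\sigma$. Lemma 2.2 and (1.2) therefore give constants $c_1,C_3$ such that, with $\varepsilon=C_3(\tau+\delta^2+\delta\sqrt\sigma)$,
$$\sum_iy_if_{\bar x,x}(a_i)\ge c_1\rho m\qquad(x\in\mathcal U,\ \varepsilon\le\rho\le R). \tag{2.4}$$

Let $I_x=\{i:|\langle a_i,x\rangle|\le w\}$. With high probability, $wm/2\le|I_x|\le wm$ for all $x\in\mathcal U$, and $A$ has a right inverse with $\|A^+\|\le C/\sqrt n$. If $A$ fails these conditions, set $\widetilde G=G$. We now assume all the estimates above.

**Step 2: the generator.** Fix $M>\max\{C_2,2C_1/c_1\}$ and put $\lambda_x=M\delta wm/|I_x|$. Then $M\delta\le\lambda_x\le2M\delta\le1/4$.

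Call $(x,y')\in\mathcal U\times\{\pm1\}^m$ *admissible* if
$$\sum_iy_i'f_{x,x'}(a_i)\ge0\quad\text{for all }x'\in\mathcal U\text{ with }\varepsilon\le\|x-x'\|\le R.$$
For such a pair, define $b\in\mathbb R^m$ by $b_i=0$ outside $I_x$ and
$$b_i=y_i'\Big(s_i-\sqrt{s_i^2-\lambda_x}\Big),\qquad s_i=|y_i'-\langle a_i,x\rangle|\ge\tfrac12\qquad(i\in I_x).$$
Attach to $X$ the segment $[x,x+A^+b]$. Since $|b_i|\le2\lambda_x$, its length is at most
$$C\delta\sqrt{wm/n}\le C\big(\delta^{1/2}\sqrt{K/n}+\delta\sqrt\sigma\big)\le C\mathcal E. \tag{2.5}$$

Let $\widetilde X$ be the union of $X$ and these finitely many segments. There is a Lipschitz path $\Gamma:[2r/3,r]\to\widetilde X$ that starts at $G(0)$ and traverses every segment. Define
$$\widetilde G(z)=\begin{cases}G(3z),&\|z\|\le r/3,\\ G\big((2r-3\|z\|)z/\|z\|\big),&r/3\le\|z\|\le2r/3,\\ \Gamma(\|z\|),&2r/3\le\|z\|\le r.\end{cases}$$
This map is Lipschitz and has range $\widetilde X$.

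**Step 3: the minimizer.** Consider the segment of an admissible pair $(x,y')$, and let $H$ count the indices $i\in I_x$ with $y_i'\ne y_i$. For $i\in I_x$, the residual $y_i-\langle a_i,x\rangle$ has the sign of $y_i$.

If $y_i'=y_i$, moving along the segment lowers the squared residual by at most $\lambda_x$, with equality at the tip. If $y_i'\ne y_i$, the squared residual increases. Every point of the segment therefore has loss at least
$$\ell(x)-M\delta w+M\delta H/m. \tag{2.6}$$

By (2.4), the pair $(\bar x,y)$ is admissible, and its tip has loss exactly $\ell(\bar x)-M\delta w$. By (2.3), this is smaller than the loss at every point of $X$. So $\hat x$ lies on the segment of some admissible pair $(x,y')$, and (2.6) gives
$$\ell(x)-\ell(\bar x)+M\delta H/m\le0. \tag{2.7}$$
In view of (2.2), this forces $\rho=\|x-\bar x\|\le R$.

Suppose that $\rho\ge\varepsilon$. Admissibility and antisymmetry give $\sum_iy_i'f_{\bar x,x}(a_i)\le0$. The nonzero terms have indices in $I_x$, so comparison with (2.4) gives $H\ge c_1\rho m/2$. The left side of (2.7) is then at least $(Mc_1/2-C_1)\delta\rho>0$, a contradiction.

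Thus $\rho<\varepsilon$, and (2.5) completes the proof. ∎

The base point of the selected segment has error $O(K/m+\sqrt{\sigma K/m}+\tau)$. The remaining term of $\mathcal E$ comes from the length of the segment.

This generator has exponentially many segments. For small noise a much simpler one is available. Let
$$\psi(t)=\operatorname{clip}(mt)-\operatorname{clip}(t/\delta),\qquad T(x)=x+\frac{M\delta}{n}A^{\top}\psi(Ax). \tag{2.8}$$
The function $\psi$ is odd, vanishes outside $[-\delta,\delta]$, and satisfies $0\le\psi(t)\le1$ for $t\ge0$. Moreover $\psi\ge1/2$ on $[1/m,\delta/2]$. The map $T$ is a residual ReLU layer with $4m$ neurons.

**Theorem 2.2.** *Let $m\le n^2/K$, and let $M$ in (2.8) be a sufficiently large constant depending only on $q$. With high probability, the decoder (2.1) with $\widetilde G=T\circ G$ satisfies*
$$\|\hat x-x^*\|\le C\Big(\frac Km+\Big(\frac Km\Big)^{1/4}\Big(\frac Kn\Big)^{1/2}+\sigma+\tau\Big).$$

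Put $\nu=K/m+K/n$. The hypothesis on $m$ says that $K/n\le\delta$. For $x\in\mathcal U\cup\{x^*\}$, now write
$$\rho=\|x-x^*\|,\quad\bar\rho=\min\{\rho,\delta\},\quad p=\psi(Ax),\quad e=y-Ax,$$
and let $p^*,e^*$ denote the values at $x^*$. The next lemma shows that the layer gives the loss a kink at $x^*$.

**Lemma 2.3.** *With high probability, for all $x\in\mathcal U\cup\{x^*\}$, we have $\|A^\top p\|^2\le Cmn\delta$ and*
$$c\bar\rho-C(\sigma+\nu+\rho\sqrt\delta)\le\frac{\langle A^\top e^*,A^\top p^*\rangle-\langle A^\top e,A^\top p\rangle}{mn}\le C(\rho+\nu). \tag{2.9}$$

*Proof.* At most $Cm\delta$ entries of $Ax$ lie in $[-\delta,\delta]$. Also $\mathbb E|p_1-p_1^*|\le C\bar\rho$, by (1.4) and the support of $\psi$. Together with (1.2), this gives
$$\|p\|^2\le Cm\delta,\qquad|\langle Ax,p\rangle|\le Cm\delta^2,\qquad\|p-p^*\|_1\le Cm(\bar\rho+\delta^2). \tag{2.10}$$

We first estimate $\langle y,p^*-p\rangle$. Let
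$$\Theta(x)=\mathbb E\big[|p_1|\,\mathbf 1\{\operatorname{sign}\langle a_1,x\rangle\ne\operatorname{sign}(\langle a_1,x^*\rangle+\sigma g_1)\}\big].$$
Then $\mathbb E[y_1(p_1^*-p_1)]=2(2q-1)(\Theta(x)-\Theta(x^*))$, and $\Theta(x^*)\le\sigma$.

Let $\varphi$ be the angle between $x$ and $x^*$. Given $\langle a_1,x\rangle=t$, the variable $\langle a_1,x^*\rangle+\sigma g_1$ is $\mathcal N(t\cos\varphi,\sin^2\varphi+\sigma^2)$. Either $\cos\varphi\le0$ or $\sin\varphi\ge\rho/\sqrt2$. In both cases, the signs disagree with probability at least $c$ when $0<|t|\le\rho/2$. Integrating over $1/m\le|t|\le\bar\rho/2$ gives $\Theta(x)\ge c(\bar\rho-2/m)$. By (1.2) and (2.10),
$$c\bar\rho-C(\sigma+\delta^2)\le\frac1m\langle y,p^*-p\rangle\le C(\bar\rho+\delta^2). \tag{2.11}$$

Next, let $P$ project onto a plane containing $x$ and $x^*$, and put $B=A(I-P)$. We treat $AP$ and $B$ separately.

Complete $x$ to an orthonormal basis $x,v$ of the plane. Given $Ax$, the variable $\langle Av,p\rangle$ is $\mathcal N(0,\|p\|^2)$, so $|\langle Av,p\rangle|\le Cm\delta^{3/2}$. Since $|\langle v,x^*\rangle|\le\rho$, Bernstein's inequality gives $|\langle Av,e\rangle|\le Cm(\rho+\delta)$ and $|\langle Ax,e\rangle|\le Cm$. Hence $\|PA^\top p\|^2\le Cm^2\delta^3\le Cmn\delta$, and
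$$\frac{|\langle PA^\top e,PA^\top p\rangle|}{mn}\le\frac{Cm}{n}\big(\delta^2+(\rho+\delta)\delta^{3/2}\big)\le C\Big(\frac Kn+\rho\sqrt\delta\Big). \tag{2.12}$$
The same bound holds at $x^*$, with $\rho=0$.

The matrix $B$ is independent of $e,e^*,p,p^*$. For fixed $s,s'\in\mathbb R^m$, the quantity $\langle B^\top s,B^\top s'\rangle$ is a sum of $n-2$ independent products of Gaussians. Thus
$$\Big|\frac1n\langle B^\top s,B^\top s'\rangle-\langle s,s'\rangle\Big|\le C\sqrt{K/n}\,\|s\|\|s'\|.$$
Taking $s=s'=p$ finishes the bound on $\|A^\top p\|$. Now take the pairs $(e^*,p^*-p)$ and $(e^*-e,p)$. Using $\|e^*\|\le C\sqrt m$, $\|e^*-e\|\le C\rho\sqrt m$ and (2.10), we obtain
$$\frac{\langle B^\top e^*,B^\top p^*\rangle-\langle B^\top e,B^\top p\rangle}{mn}=\frac1m\langle y,p^*-p\rangle+O\big(\nu+\sqrt{\nu\bar\rho}+\rho\sqrt\delta\big).$$
Combine this with (2.11) and (2.12), and absorb $\sqrt{\nu\bar\rho}$ by the inequality of arithmetic and geometric means. ∎

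*Proof of Theorem 2.2.* Expanding the square gives
$$\ell(T(x))=\ell(x)-\frac{2M\delta}{mn}\langle A^\top e,A^\top p\rangle+\frac{M^2\delta^2}{mn^2}\|AA^\top p\|^2.$$
With high probability $\|A\|^2\le C(m+n)$. By Lemma 2.3, the last term is then at most $CM^2\delta\nu$.

Put $\Delta(x)=\ell(T(x))-\ell(T(x^*))$. If $M\ge1$ and $M\sqrt\delta\le1$, Lemmas 2.1 and 2.3 give
$$\Delta(x)\ge\mu\rho^2+c_2M\delta\bar\rho-C_4\delta\rho-CM^2\delta(\sigma+\nu),$$
with constants independent of $M$. Choose $M$ so that both $c_2M$ and $2\sqrt{\mu c_2M}$ exceed $C_4+1$, and then choose $c_0$ so that $M\sqrt\delta\le1$. Considering $\rho\le\delta$ and $\rho>\delta$ separately, we find
$$\Delta(x)\ge\delta\rho-C\delta(\sigma+\nu)\qquad(x\in\mathcal U).$$
The upper bounds in the same two lemmas give $\Delta(\bar x)\le C\delta(\tau+\nu)$.

On the unit ball, $T$ is $Cm^2$-Lipschitz and $\ell\circ T$ is $Cm^4n$-Lipschitz. The point $x\in\mathcal U$ nearest to $G(\hat z)$ therefore satisfies $\Delta(x)\le\Delta(\bar x)+C\delta^3$. It follows that $\|x-x^*\|\le C(\nu+\sigma+\tau)$. Finally,
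$$\|T(x)-x\|\le\frac{M\delta}{n}\sqrt{Cmn\delta}\le C\delta^{1/2}\sqrt{K/n}.$$
Since $K/n\le\delta^{1/2}\sqrt{K/n}$, the triangle inequality proves the theorem. ∎

When $m>n^2/K$, we have $\mathcal E\ge\delta$. Lemma 2.1 then shows that the original generator already has error $O(\mathcal E)$.

For comparison, take $m\le n$, $\tau=0$ and $\sigma\le K/m$. The guarantees of [18, 14, 7] have order $(K/m)^{1/2}$. Theorem 2.2 gives $(K/m)^{3/4}$ or better throughout this range.

## 3 Lower Bounds for Least Squares Decoders

A *penalized least squares decoder* is a measurable rule that returns, for every $A$ and $y\in\{\pm1\}^m$, a minimizer with finite value of
$$\frac1{2m}\|y-Ax\|^2+\operatorname{pen}_A(x),\qquad x\in\mathbb R^n. \tag{3.1}$$
The function $\operatorname{pen}_A:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ may depend arbitrarily on $A,G,q,\sigma$. This includes (2.1) for every generator, of any latent dimension. It also includes the version with a latent penalty used in the experiments of [14].

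We measure only the error in direction,
$$\operatorname{err}(\hat x)=\big\|\hat x/\|\hat x\|-x^*\big\|,\qquad \operatorname{err}(0)=2.$$
Since $\operatorname{err}(\hat x)\le2\|\hat x/t-x^*\|$ for every $t>0$, the lower bounds also hold after any rescaling of the output.

**Theorem 3.1.** *Let $q<1$ and $Lr\ge\max\{m,n\}$. Suppose that $m\le n$ or $\sigma\le K/m$. There is an $L$-Lipschitz generator $G:\mathcal B_2^k(r)\to\mathcal S^{n-1}$ such that, for every penalized least squares decoder, some $x^*$ in its range satisfies*
$$\mathbb P\big(\operatorname{err}(\hat x)\ge c\,\mathcal E\big)\ge1/5.$$

Fix a unit vector $x_\circ$. Since $K\le c_0n$, there is a $\frac12$-separated set $V$ of $\lfloor e^{K/3}\rfloor$ unit vectors orthogonal to $x_\circ$. For $0<\rho\le1/4$, put
$$x_v=\sqrt{1-\rho^2}\,x_\circ+\rho v,\qquad v\in V.$$

**Lemma 3.1.** *If $Lr\ge\max\{m,n\}$, all the $x_v$ lie in the range of one $L$-Lipschitz map $\mathcal B_2^k(r)\to\mathcal S^{n-1}$.*

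*Proof.* We have $|V|\le(Lr)^k$, so the latent ball contains $|V|$ points at mutual distances at least $1/L$. Sending them to the $x_v$ defines an $L/2$-Lipschitz map. Extend it by Kirszbraun's theorem, project onto $\{x:\langle x,x_\circ\rangle\ge1/2\}$, and normalize. The last operation is $2$-Lipschitz on that half-space. ∎

The first two terms of $\mathcal E$ follow from Fano's inequality. We use it in this form: if $\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le\kappa$ for all $v$ and some law $\mathbb Q$, then a uniform $v\in V$ is identified with probability at most $(\kappa+\log2)/\log|V|$.

**Lemma 3.2.** *Let $q<1$ and $\rho=c\max\{\delta^2,\delta\sqrt\sigma\}$ with $c$ small. For uniform $v$ and $x^*=x_v$, every decoder has $\operatorname{err}\ge\rho/4$ with probability at least $1/2$.*

*Proof.* Put $F(t)=\mathbb E\operatorname{sign}(t+\sigma g_1)$. It has total variation $2$, and is $1/\sigma$-Lipschitz when $\sigma>0$. The conditional probabilities of $y_i=1$ lie in $[1-q,q]$. By (1.4), the divergence between the laws of $(A,y)$ under $x_v$ and $x_\circ$ is at most
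$$Cm\,\mathbb E\big(F(\langle a_1,x_v\rangle)-F(\langle a_1,x_\circ\rangle)\big)^2\le Cm\min\{\rho,\rho^2/\sigma\}\le CcK.$$
The $x_v$ are $\rho/2$-separated, so Fano's inequality applies. ∎

The third term is specific to least squares. For it we need two published facts.

**Lemma 3.3.** *Let $\omega$ be uniform on $\{\pm1\}^J$.*

*(a) If $f$ is convex and $\kappa$-Lipschitz on $\mathbb R^J$, then $\mathbb P(|f(\omega)-\mathbb Ef(\omega)|>t)\le Ce^{-ct^2/\kappa^2}$.*

*(b) If $t_1,\dots,t_N\in\mathbb R^J$ satisfy $\|\operatorname{clip}(t_i)-\operatorname{clip}(t_j)\|\ge s$ for $i\ne j$, then*
$$\mathbb E\max_i\langle\omega,t_i\rangle\ge c\min\{s\sqrt{\log N},\,s^2\}.$$

Part (a) is Talagrand's convex concentration inequality [24]. Part (b) is the Sudakov minoration for Bernoulli processes [23], applied to the clipped vectors, together with the contraction principle [16, Theorem 4.12].

Let $\gamma>0$ be a small constant. Until it is fixed, $c$ and $C$ do not depend on it. We choose $c_0$ afterwards, so that $\delta\le\gamma$ and $K\ge\gamma^{-2}$. Set
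$$\rho=\gamma\delta,\qquad\varepsilon=\gamma^2\min\{\delta,\ \delta^{3/2}\sqrt{m/n}\}, \tag{3.2}$$
and assume for now that $\sigma\le\rho$. Using the same $A,g,\eta$ for all signals, define
$$u_v=\frac1mA^\top\big(\eta\odot\operatorname{sign}(Ax_v+\sigma g)\big),$$
and define $u_\circ$ from $x_\circ$ in the same way.

We isolate a part of the flip noise that has almost no component along $x_\circ$. Take the indices with $0\le\langle a_i,x_\circ\rangle\le1$ and $g_i\ge0$. Sort them by $\langle a_i,x_\circ\rangle$ and form disjoint consecutive pairs. Keep the pairs $(i_j,i_j')$, $j\le J$, on which the two values of $\eta$ differ. Put
$$\omega_j=\eta_{i_j},\qquad d_j=a_{i_j}-a_{i_j'},\qquad t_v=(\langle d_j,v\rangle)_{j\le J}.$$

Let $\mathcal F$ be generated by $A$, $g$, the retained pairs, and the values of $\eta$ outside them. Given $\mathcal F$, the vector $\omega$ is uniform on $\{\pm1\}^J$. Moreover,
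$$u_\circ=u_{\mathcal F}+\frac1m\sum_j\omega_jd_j,\qquad\sum_j|\langle d_j,x_\circ\rangle|\le1, \tag{3.3}$$
where $u_{\mathcal F}$ is $\mathcal F$-measurable.

**Lemma 3.4.** *The following hold on an $\mathcal F$-measurable event of high probability.*

*(a) $\|A\|\le C\sqrt{m+n}$, $\|t_v\|\le C\sqrt m$, and $\|\operatorname{clip}(t_v)-\operatorname{clip}(t_{v'})\|\ge c\sqrt m$ for distinct $v,v'\in V$.*

*(b) For all $v,v'\in V$, all values of $\eta$, and all unit $s$ with $\|s-x_{v'}\|\le\varepsilon$,*
$$|\langle u_v-u_\circ,s\rangle|\le C\gamma^2\delta^2.$$

*Proof.* (a) The norm bounds are standard, since $\|t_v\|\le\sqrt2\|Av\|$. As $q<1$, we have $J\ge cm$ with high probability.

Given $Ax_\circ,g,\eta$, the components of the $d_j$ orthogonal to $x_\circ$ are independent $\mathcal N(0,2I)$ vectors. The expectation of $(\operatorname{clip}\langle d_j,v\rangle-\operatorname{clip}\langle d_j,v'\rangle)^2$ is a continuous positive function of $\|v-v'\|\in[1/2,2]$. Hoeffding's inequality and a union bound give the separation.

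(b) Put $\bar a_i=(a_i,g_i)$. Let $D_v$ be the set of indices at which $\bar a_i$ has inner products of different signs with $(x_v,\sigma)$ and $(x_\circ,\sigma)$. By (1.3) and $\rho m\ge K$, we have $|D_v|\le C\rho m$ for all $v$.

The set $D_v$ depends only on the *directions* of the projections of the $\bar a_i$ onto one plane. Conditioning on $D_v$ leaves the lengths of those projections, and the orthogonal components, with their original distributions. Therefore $\sum_{i\in D_v}\langle\bar a_i,s\rangle^2$ is at most $C\rho m$ for any $e^{CK}$ prescribed unit vectors $s$. It is at most $C(\rho m+n)$ for all unit vectors. By Cauchy–Schwarz,
$$\frac1m\sum_{i\in D_v}|\langle\bar a_i,s\rangle|\le\begin{cases}C\rho&\text{for the prescribed }s,\\ C(\rho+\sqrt{\rho n/m})&\text{for all unit }s.\end{cases}$$

For $i\in D_v$,
$$|\langle a_i,x_{v'}\rangle|\le|\langle a_i,x_{v'}-x_\circ\rangle|+|\langle a_i,x_v-x_\circ\rangle|+\sigma|g_i|.$$
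Apply the first bound to these three terms, and the second to $s-x_{v'}$. Since $\sigma\le\rho$, we get
$$|\langle u_v-u_\circ,s\rangle|\le\frac2m\sum_{i\in D_v}|\langle a_i,s\rangle|\le C\big(\rho^2+\varepsilon\rho+\varepsilon\sqrt{\rho n/m}\big).$$
By (3.2), this is at most $C\gamma^2\delta^2$. ∎

*Proof of Theorem 3.1.* If one of the first two terms of $\mathcal E$ is the largest, use Lemmas 3.1 and 3.2. The same lemmas suffice if $\sigma>\gamma\delta$. In that case $m\le n$, so the third term is at most $\delta^{3/2}\le\gamma^{-1/2}\delta\sqrt\sigma$.

It remains to treat $\sigma\le\gamma\delta$ and prove the lower bound $\varepsilon$ of (3.2). Let $v$ be uniform on $V$ and take $x^*=x_v$. Condition on $\mathcal F$, within the event of Lemma 3.4. Suppose, for a contradiction, that $\operatorname{err}(\hat x)\le\varepsilon$ with conditional probability greater than $3/4$.

**Step 1: a median of the optimal value.** Put $Q(s)=\|As\|^2/(2m)+\operatorname{pen}_A(s)$. The decoder attains
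$$\Phi(u_v)=\max_s\{\langle u_v,s\rangle-Q(s)\}.$$
Let $\Lambda$ be a median of $\Phi(u_v)$ over $(v,\omega)$.

As $y$ ranges over $\{\pm1\}^m$, the decoder has finitely many outputs. Let $S_v$ consist of the nonzero outputs whose direction is within $\varepsilon$ of $x_v$. Define
$$\Psi_v(u)=\max_{s\in S_v}\frac{\langle u,s\rangle-Q(s)-\Lambda}{\|s\|},$$
with value $-\infty$ if $S_v$ is empty.

With probability at least $1/4$, the decoder succeeds and $\Phi(u_v)\ge\Lambda$. On this event $\Psi_v(u_v)\ge0$. Hence
$$V'=\{v\in V:\mathbb P_\omega(\Psi_v(u_v)\ge0)\ge1/8\}$$
has at least $|V|/8$ elements.

**Step 2: each $\Psi_{v'}$ is nearly linear in the flips.** For $v'\in V'$, put $Z_{v'}=\langle\omega,t_{v'}\rangle/m$ and
$$W_{v'}(\omega)=\Psi_{v'}(u_\circ)-\frac1m\sum_j\omega_j\langle d_j,x_{v'}\rangle.$$
By (3.3), $W_{v'}$ is a maximum of affine functions of $\omega$. Their gradients are $\frac1m(\langle d_j,s/\|s\|-x_{v'}\rangle)_j$ for $s\in S_{v'}$. It is therefore convex and $\sqrt2\|A\|\varepsilon/m$-Lipschitz. By Lemma 3.3(a), with probability at least $0.99$,
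$$\max_{v'\in V'}|W_{v'}-\mathbb EW_{v'}|\le C\varepsilon\delta\sqrt{1+n/m}\le C\gamma^2\delta^2.$$

By (3.3), the linear term subtracted in the definition of $W_{v'}$ differs from $\rho Z_{v'}$ by at most $1/m\le\gamma^2\delta^2$. Lemma 3.4(b) allows us to replace $u_\circ$ by any $u_v$. Thus, with probability at least $0.99$,
$$|\Psi_{v'}(u_v)-\rho Z_{v'}-\mathbb EW_{v'}|\le C\gamma^2\delta^2\qquad(v\in V,\ v'\in V'). \tag{3.4}$$

For each fixed $v'\in V'$, we have $Z_{v'}\le C/\sqrt m$ with probability at least $0.99$. This event, (3.4), and $\{\Psi_{v'}(u_{v'})\ge0\}$ have a common point. Since $\rho/\sqrt m\le\gamma^2\delta^2$, it follows that
$$\mathbb EW_{v'}\ge-C\gamma^2\delta^2\qquad(v'\in V'). \tag{3.5}$$

**Step 3: some competitor exceeds the median.** Lemmas 3.3(b) and 3.4(a) give $\mathbb E\max_{v'\in V'}Z_{v'}\ge c\delta$. The maximum is convex and $C/\sqrt m$-Lipschitz, and $K$ is large. So it exceeds $c\delta/2$ with probability at least $0.99$.

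Combining this with (3.4) and (3.5), with probability at least $0.98$ we have, for every $v\in V$,
$$\max_{v'\in V'}\Psi_{v'}(u_v)\ge c\gamma\delta^2-C\gamma^2\delta^2.$$
Fix $\gamma$ so small that the right side is positive. Then $\Phi(u_v)>\Lambda$ with probability at least $0.98$, which is impossible for a median.

The conditional failure probability is therefore at least $1/4$. After averaging over $\mathcal F$, it is at least $1/5$, and so the same bound holds for some fixed $v$. Lemma 3.1 supplies the generator. ∎

For $m\le n/2$, $q<1$ and $Lr\ge n$, Theorems 2.1 and 3.1 match. Lemma 3.2 and the base-point decoder described after Theorem 2.1 identify the minimax rate as $K/m+\sqrt{\sigma K/m}$. Comparing the two rates, a least squares decoder can be minimax optimal exactly when
$$\sigma+\frac Km\gtrsim\frac{\sqrt{Km}}{n}.$$

Sign flips are essential in Theorem 3.1. Suppose that $q=1$ and $\sigma=\tau=0$. Take $\operatorname{pen}_A(x)=\|Ax\|_1/m-\|Ax\|^2/(2m)$ on $X$, and $+\infty$ elsewhere. Then (3.1) becomes consistent reconstruction, whose error is $k/m$ up to logarithms [17].

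Finally, we show that the generator must depend on $A$. If the penalty does not, then (3.1) sees the data only through $(A^\top A,A^\top y)$.

**Theorem 3.2.** *Let $\sigma=0$, $q\in(1/2,1]$ and $Lr\ge\max\{m,n\}$. There is an $L$-Lipschitz generator such that every decoder depending only on $(A^\top A,A^\top y)$ satisfies $\mathbb P(\operatorname{err}(\hat x)\ge c\sqrt{K/m})\ge1/2$ for some $x^*$ in its range.*

*Proof.* Use the signals $x_v$ with $\rho=\gamma\delta$. Put $b_i=y_ia_i$, so that the decoder is a function of $(\sum_ib_i,\sum_ib_ib_i^\top)$. Under $x_v$, the vector $b_i$ is $\xi_ix_v$ plus an independent standard Gaussian vector in $x_v^\perp$. Here $\xi_i=\eta_i|\langle a_i,x_v\rangle|$ has mean $\mu$ and second moment $1$.

Compare this with the model in which the $\xi_i$ are i.i.d. $\mathcal N(\mu,1-\mu^2)$. The Gaussian components are invariant under orthogonal transformations of $\mathbb R^m$. Hence, given $\xi$, the law of the decoder's input depends only on $v$ and $U=(\sum_i\xi_i,\sum_i\xi_i^2)$. Let $h(U)$ be the conditional probability that $\operatorname{err}<\rho/4$, averaged over $v$. The function $h$ is the same in both models.

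In the Gaussian model, $b_i\sim\mathcal N(\mu x_v,I-\mu^2x_vx_v^\top)$ with $\mu^2\le2/\pi$. Its divergence from the corresponding law at $x_\circ$ is at most $C\rho^2$ per observation. Fano's inequality gives $\mathbb Eh(U)\le C\gamma^2+C/K$ in that model.

We now use Prokhorov's theorem, in the multivariate form found in [1]: normalized sums of i.i.d. vectors with a density and finite nonsingular covariance converge to a Gaussian in total variation. It applies to $U$ after grouping the terms in pairs, since $(\xi_1+\xi_2,\xi_1^2+\xi_2^2)$ has a density.

Thus, in each model, $(U-m(\mu,1))/\sqrt m$ converges in total variation to a nondegenerate Gaussian. The two limits are mutually absolutely continuous and depend only on $q$. Consequently, for large $m$, a sufficiently small value of $\mathbb Eh(U)$ in the Gaussian model forces $\mathbb Eh(U)\le1/2$ in the true model. Choose $\gamma$ and then $c_0$ small, and apply Lemma 3.1. ∎

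## 4 Conclusion

The square-root error of least squares in binary compressive sampling is unavoidable for generators that ignore the sensing matrix. Adapting the generator to the matrix lowers the error to $\mathcal E$, and with sign flips no penalized least squares decoder does better in the worst case. The bounds match up to constants for $Lr\ge\max\{m,n\}$ whenever $m\le n/2$ or $\sigma\le K/m$.

We have not determined the best error in the remaining range, where $m>n/2$ and $\sigma>K/m$, and we have not treated an unknown covariance. As in [14], the guarantees concern global minimizers. We give no convergence result for gradient descent on the adapted generators and report no numerical experiments.

## References

[1] V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 2016.

[2] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

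[3] A. Bora, A. Jalal, E. Price and A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[4] P. Boufounos and R. Baraniuk. 1-bit compressive sensing. *CISS*, 2008.

[5] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

[6] J. Chen, A. Mazumdar and M. Yuan. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750.

[7] J. Chen, J. Scarlett, M. Ng and Z. Liu. A unified framework for uniform signal recovery in nonlinear generative compressed sensing. *NeurIPS*, 2023.

[8] J. Chen and M. Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951.

[9] S. Dirksen, S. Mendelson and A. Stollenwerk. Sharp estimates on random hyperplane tessellations. *SIAM J. Math. Data Sci.*, 2022.

[10] R. Gribonval and M. Nikolova. A characterization of proximity operators, arXiv:1807.04014; On Bayesian estimation and proximity operators, arXiv:1807.04021.

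[11] D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*, 2024.

[12] J. Huang, Y. Jiao, X. Lu and L. Zhu. Robust decoding from 1-bit compressive sampling with least squares. arXiv:1711.01206.

[13] L. Jacques, J. Laska, P. Boufounos and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inform. Theory*, 2013.

[14] Y. Jiao, D. Li, M. Liu, X. Lu and Y. Yang. Just least squares: binary compressive sampling with low generative intrinsic dimension. arXiv:2111.14486.

[15] F. Kuchelmeister and S. van de Geer. Finite sample rates for logistic regression with small noise or few samples. *Sankhyā A*, 2024.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] Z. Liu, S. Gomes, A. Tiwari and J. Scarlett. Sample complexity bounds for 1-bit compressive sensing and binary stable embeddings with generative priors. *ICML*, 2020.

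[18] Z. Liu and J. Scarlett. The generalized Lasso with nonlinear observations and generative priors. *NeurIPS*, 2020.

[19] J. Ma, Y. Wu and Z. Liu. Recovery guarantees for posterior sampling of one-bit compressed sensing. arXiv:2610.11834.

[20] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.

[21] N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *J. ACM*, 2024.

[22] Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory*, 2016.

[23] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
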